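# Chain-of-Thought Gradient Descent from Pairs of Attention Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Chen et al. (2026): a single-layer transformer with Chain-of-Thought (CoT) and dynamic masking simulates $L$ gradient steps on an $N$-layer ReLU network. The proof rests on one identity. The difference of two softmax heads computes a product of three factors, and a penalty in their scores switches that product on or off. This handles forward propagation, backpropagation, both initializations and the choice among them at once. One induction then bounds the error of the trajectory. The argument uses only calculus and needs no Lipschitz assumption. For network width $d$, the block has $8(d+1)$ heads and $3d+2$ ReLU neurons, whatever the depth, the number of steps and the accuracy.

## 1 Introduction

We show that CoT simulation of deep-network training follows from an elementary calculation with two attention heads.

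Chen et al. (2026, Section 4) prove that one frozen transformer block simulates gradient descent on an $N$-layer network. Their CoT trace keeps each layer's state in its own tokens, and a dynamic mask exposes two such states per step. This saves a factor of order $N$ over Wu et al. (2025). Their proof builds four transformers, one for each kind of step, from an interpolation theorem of Hu et al. (2025). A fifth construction selects among the four outputs. The final estimate combines five error parameters with a Lipschitz assumption.

We replace the five constructions by one. Up to a final application of ReLU and its derivative, every step is a sum of terms

$$\mathbf 1[\text{the input has a given type}]\cdot\langle k,\tilde k\rangle\, v,$$

with $k,\tilde k,v$ affine in the input. These three factors become the key, query and value of a pair of heads. The feed-forward layer then only applies the activation and its derivative.

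**Contributions.**

- **One Lemma for Arithmetic and Routing.** Two heads compute each term above (Lemma 3.1). This removes the interpolation theorem, the separate backward gating network and the selection network.
- **One Induction for the Trajectory.** Our one-step bound tolerates inexact inputs (Theorem 3.1), so it iterates directly (Theorem 3.2).
- **The Full Guarantee at Fixed Size.** We recover Theorems 4.1–4.2 and Propositions 4.1–4.4 of Chen et al. (2026), with the same prompt, trace and mask (Corollary 3.1). Higher accuracy only changes one scalar $\tau$ in the weights.

**Related Work and Organization.** Section 2 fixes the setting and Section 3 states the results. Appendix A lists the calculus we use. Appendix B credits earlier work, including the logistic head of Huben & Morris (2023) and the softmax linearization of Giannou et al. (2023). Appendix C contains the complete proof, and Appendix D gives two optional variants.

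## 2 Preliminaries and Problem Setup

The setting is that of Chen et al. (2026).

**Notations.** We write $\|\cdot\|$ for the largest absolute entry, $(a;b)$ for vertical stacking, $\mathrm{vec}$ for column stacking, and $e_r$ for the $r$-th unit vector of $\mathbb R^d$. The functions $\sigma(a)=\max(a,0)$, $\sigma'(a)=\mathbf 1[a>0]$ and $\varphi(a)=e^a/(1+e^a)$ act entrywise. We set $D=d^2+3d+1$.

**$N$-Layer Neural Network Gradient Descent.** Fix a step size $\eta$, examples $x_l,y_l\in\mathbb R^d$ for $l\in[L]$, and initial weights $W_1,\dots,W_N\in\mathbb R^{d\times d}$. As in Chen et al. (2026, Appendix C.7), the loss is the squared loss.

**Definition 2.1** (One Round). Round $l$ computes, for $i\in[N]$,

$$
\begin{aligned}
o_0&=x_l, & z_i&=W_io_{i-1}, & o_i&=\sigma(z_i),\\
g_N&=2(o_N-y_l), & \delta_i&=g_i\odot\sigma'(z_i), & g_{i-1}&=W_i^\top\delta_i.
\end{aligned}
$$

It then replaces each $W_i$ by $W_i-\eta\delta_io_{i-1}^\top$.

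**Chain-of-Thought Trace.** A *block* is a $D\times d$ matrix with equal columns. We identify a matrix with equal columns with its column. The last entry of a block is its *tag*.

**Definition 2.2** (Prompt and Exact Blocks). The prompt consists of

$$X_l=(x_l;0_{2d+d^2};2),\qquad Y_l=(y_l;0_{2d+d^2};2),\qquad B_i^{(1)}=(0_d;0_d;\mathrm{vec}\,W_i;0_d;0).$$

In terms of the quantities of round $l$, the exact blocks of that round are

$$
\begin{aligned}
F_i^{(l)}&=(o_i;\ o_{i-1};\ \sigma'(z_i);\ \mathrm{vec}\,W_i;\ 1),\\
B_i^{(l+1)}&=(\delta_i;\ W_i^\top\delta_i;\ \mathrm{vec}(W_i-\eta\delta_io_{i-1}^\top);\ 0_d;\ 0).
\end{aligned}
$$

We have corrected three misprints of the source: the height of $X_l$, the index of $o_{i-1}$ in $B_i$, and the sign of $g_N$. The last two follow its equations (2)–(4).

**Definition 2.3** (Dynamic Masking). Round $l$ generates $2N$ blocks in the following order. The transformer sees only the stacked pair on the right.

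$$
\begin{aligned}
F_1^{(l)}&\leftarrow(B_1^{(l)};X_l), & F_i^{(l)}&\leftarrow(F_{i-1}^{(l)};B_i^{(l)}) && (i=2,\dots,N),\\
B_N^{(l+1)}&\leftarrow(F_N^{(l)};Y_l), & B_i^{(l+1)}&\leftarrow(B_{i+1}^{(l+1)};F_i^{(l)}) && (i=N-1,\dots,1).
\end{aligned}
$$

During generation it reads its own earlier outputs $\widehat F,\widehat B$ in place of the exact blocks.

**Attention.** We use one softmax attention layer followed by one ReLU hidden layer.

**Definition 2.4** (Single-Layer Transformer). Let $\mathrm{TF}=\mathrm{FFN}\circ\mathrm{Attn}\circ A$, where, for $Z\in\mathbb R^{2D\times d}$,

$$
A(Z)=\begin{bmatrix}Z&0\\ 1_{1\times d}&0\end{bmatrix},\qquad
\mathrm{Attn}(X)=\sum_hW_V^{(h)}X\,\mathrm{Softmax}\big((W_K^{(h)}X)^\top W_Q^{(h)}X\big)W_O .
$$

Softmax acts on columns, and $W_O=(I_d;0_{1\times d})$ discards the last column. The map $\mathrm{FFN}(x)=Sx+U_2\,\sigma(U_1x+b)$ acts on each column, with $S$ a linear skip connection.

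**Remark 2.1** (Padding). The map $A$ adds a positional row and one blank column. The original construction also pads its input, to a length that grows with the accuracy (Chen et al., 2026, Lemma A.5). For $d\ge2$, Appendix D removes the blank column.

## 3 Pairs of Heads Simulate Gradient Descent of an $N$-Layer Network

### 3.1 One Step

We first write the four steps of Definition 2.3 as a single map.

**Definition 3.1** (Valid Inputs and Target Map). A vector $u\in\mathbb R^{2D}$ is *valid* if $\mathrm{tag}(u):=(u_D,u_{2D})$ appears in the table. Its other entries are arbitrary. We read its operands from the positions where Definition 2.2 stores the listed quantities.

| Type | Layout | $\mathrm{tag}(u)$ | Operands |
|---|---|---|---|
| $x$ | $(B_1;X_l)$ | $(0,2)$ | $W$ stored in $B_1$, $\ o=x_l$ |
| forward | $(F_{i-1};B_i)$ | $(1,0)$ | $W$ stored in $B_i$, $\ o=o_{i-1}$ |
| $y$ | $(F_N;Y_l)$ | $(1,2)$ | $W=W_N,\ o=o_{N-1},\ s=\sigma'(z_N),\ g=2(o_N-y_l)$ |
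| backward | $(B_{i+1};F_i)$ | $(0,1)$ | $W=W_i,\ o=o_{i-1},\ s=\sigma'(z_i),\ g=W_{i+1}^\top\delta_{i+1}$ |

Thus, for each type, **every operand is a linear function of $u$**. For the first two types, set

$$z(u)=Wo,\qquad T(u)=(\sigma(Wo);\ o;\ \sigma'(Wo);\ \mathrm{vec}\,W;\ 1).$$

For the last two types, put $\delta=g\odot s$ and set

$$z(u)=0_d,\qquad T(u)=(\delta;\ W^\top\delta;\ \mathrm{vec}(W-\eta\delta o^\top);\ 0_d;\ 0).$$

By Definitions 2.1 and 2.2, $T$ sends each exact pair in Definition 2.3 to the next exact block. The following lemma is our only tool for approximating $T$.

**Lemma 3.1** (Two Heads Compute a Gated Product). *Let $k,\tilde k:\mathbb R^{2D}\to\mathbb R^d$ and $v:\mathbb R^{2D}\to\mathbb R^m$ be affine, and put $q=\langle k,\tilde k\rangle$. Let $c$ be one of the four tag pairs and let $0<\tau\le1$. There are two heads whose summed output $H(u)$ on $A(u)$ has equal columns and satisfies, for every valid $u$,*

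$$\big\|H(u)-\mathbf 1[\mathrm{tag}(u)=c]\,q(u)\,v(u)\big\|\le 6e^{2|q(u)|}\,\|v(u)\|\,\tau^2 .$$

*Proof Sketch.* The pair outputs $v\tanh(\tau q)/\tau$ when the tags match. Otherwise both heads attend almost entirely to the blank column. Appendix C.1 gives the weights. □

**Theorem 3.1** (Stable Universal One-Step Block). *Fix $d$ and $\eta$. There are single-layer transformers $\mathrm{TF}_\tau$, $0<\tau\le1$, each with $8(d+1)$ heads and $3d+2$ ReLU neurons, and for each $M>0$ a constant $C=C(d,\eta,M)\ge3$, with the following property.*

*Let $u,\hat u$ be valid inputs with the same tags. Suppose that $\|u\|\le M$, that no entry of $z(u)$ lies in $(0,3\tau)$, and that*

$$\Delta:=C\big(\|\hat u-u\|+\tau^2\big)\le\tau .$$

*Then $\mathrm{TF}_\tau(\hat u)$ is a block with the same tag as $T(u)$, and $\|\mathrm{TF}_\tau(\hat u)-T(u)\|\le\Delta$.*

*Proof Sketch.* Each type needs $d+1$ gated products, which Lemma 3.1 supplies. The feed-forward layer applies $\sigma$, and uses a ramp for $\sigma'$. Appendix C.2 has the details. □

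### 3.2 The Full Trajectory

Fix $N,L\ge1$ and any prompt. Choose $M,\gamma>0$ such that all prompt blocks and exact blocks have norm at most $M$, and no entry of any exact $z_i$ lies in $(0,\gamma)$. **Such $M$ and $\gamma$ exist for every prompt**, because the exact trajectory is finite. Pre-activations equal to zero are allowed.

**Theorem 3.2** (In-Context Gradient Descent Trajectory). *Let $C=C(d,\eta,M)$ and $\Lambda=(2C)^{2NL}$. If $\tau\le\min\{\gamma/3,1/\Lambda\}$, then each of the $2NL$ blocks generated by $\mathrm{TF}_\tau$ is within $\Lambda\tau^2\le\tau$ of the exact block. The same transformer serves all prompts that admit the given $M$ and $\gamma$.*

*Proof Sketch.* By Theorem 3.1, each step multiplies the error bound by at most $2C$. Appendix C.3 gives the induction. □

We now recover the original statements, with their accuracy parameters.

**Corollary 3.1** (Main Theorem of Chen et al., 2026). *Let $\varepsilon$ be the smallest of the positive numbers $\varepsilon_{\rm C1},\varepsilon_{4.1},\varepsilon_{\rm C2},\varepsilon_{4.2},\varepsilon_{\rm C3}$, and put*

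$$\varepsilon_{\rm round}=\varepsilon_{\rm C1}+(N-1)\varepsilon_{4.1}+\varepsilon_{\rm C2}+(N-1)\varepsilon_{4.2}+(2N+1)\varepsilon_{\rm C3}.$$

*For every $\tau\le\min\{\varepsilon,\gamma/3,1/\Lambda\}$, the transformer $\mathrm{TF}_\tau$ satisfies both of the following.*

*(a) (Their Theorems 4.1–4.2 and Propositions 4.1–4.3.) We have $\|\mathrm{TF}_\tau(u)-T(u)\|\le\varepsilon$ for every valid $u$ with $\|u\|\le M$ and no entry of $z(u)$ in $(0,3\tau)$.*

*(b) (Their Proposition 4.4.) For every $K\ge0$ and $l\in[L]$,*

$$\max_{i\in[N]}\|\widehat B_i^{(l+1)}-B_i^{(l+1)}\|\le\varepsilon\le\varepsilon_{\rm round}\sum_{t=0}^{l-1}K^t .$$

*Proof.* For (a), take $\hat u=u$ in Theorem 3.1, so that $\Delta=C\tau^2\le\tau\le\varepsilon$. For (b), apply Theorem 3.2 and note that the sum is at least $1$. □

**Remark 3.1** (The Excluded Region). The original one-step proofs also exclude a small region (Chen et al., 2026, Theorems C.4–C.5 and Appendix C.8). Some exclusion is necessary for $\varepsilon<1/2$, since a transformer is continuous and $\sigma'$ jumps by $1$. Our region decreases to the empty set as $\tau\downarrow0$. This is why (b) excludes no prompt.

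**Remark 3.2** (Resource Efficiency). Each step reads two blocks, and the size of $\mathrm{TF}_\tau$ depends only on $d$. For fixed $d$, the run therefore takes $O(NL)$ real operations at any accuracy. Wu et al. (2025) pass all $N$ weight matrices through each of $(2N+4)L$ layers. Hence the factor-$N$ saving of Chen et al. (2026) is retained.

## 4 Discussion and Conclusion

One layer of backpropagation is cubic in the stored state, and the key, query and value of a head supply three factors. Attention can therefore form $W^\top(g\odot s)$ and $(g\odot s)o^\top$ directly, with no earlier layer to compute $g\odot s$. The same scores also test the input type. These two observations reduce the theorem to one lemma, one expansion and one induction.

**Limitations and Future Work.** Like the original theorem, ours assumes exact real arithmetic and an externally supplied mask. Our weights have magnitude up to order $1/\tau$, and the sufficient $\tau$ in Theorem 3.2 is exponentially small in $NL$. Remark C.1 removes the dependence on $L$ under a stability assumption. We do not address finite precision or whether training finds these weights. The separate results on convex models in Chen et al. (2026, Section 3) are outside our scope.

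## Impact Statement

This paper simplifies a mathematical proof and introduces no new system or dataset.

# Appendix

## A Supplementary Theoretical Backgrounds

For all real $a$ and all $\tau>0$,

$$\varphi(2a)-\varphi(-2a)=\tanh a,\qquad |\tanh a-a|\le\tfrac13|a|^3,\tag{1}$$

$$0<\varphi(a)\le e^a,\qquad e^{-1/\tau}\le6\tau^3.\tag{2}$$

The left-hand statements follow from the definition of $\varphi$. The right-hand ones follow from $0\le1-\tanh'a=\tanh^2a\le a^2$ and from $e^x\ge x^3/6$ for $x>0$.

## B Related Work

**In-Context Gradient Descent of Neural Networks.** Giannou et al. (2023) run backpropagation on a looped 13-layer transformer. Wu et al. (2025) train $N$-layer networks in context with a transformer whose depth grows with the number of steps. The closest work is Chen et al. (2026). The theorem, block format, tags and mask are theirs. So is the use of a two-neuron ramp for $\sigma'$, which we shift to the right to handle zero pre-activations. We know of no other proof of their theorem.

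**Attention as a Logistic Gate.** Huben & Morris (2023) add one token so that a masked head multiplies its value by a logistic function. They also imitate attention masks with large score offsets. Equation (3) and our tag penalty adapt these two ideas.

**Multiplication by Taylor Expansion.** Lin et al. (2017) approximate products with a fixed number of smooth neurons by scaling inputs down and outputs up. Akyürek et al. (2023) do this with GeLU. Giannou et al. (2023) linearize softmax to multiply matrices, and Ching et al. (2026, Appendix F) do so to imitate linear attention. He et al. (2025) find heads of opposite signs in trained softmax models. We claim none of these devices as new. Our contribution is to combine them so that one lemma performs all the arithmetic and routing in the theorem.

## C Proofs of Main Text

### C.1 Proof of Lemma 3.1

*Proof.* **Step 1: Compute One Head.** The matrix $A(u)$ has $d$ columns equal to $(u;1)$ and one zero column. On the first $d$ columns, the key, query and value can be any affine functions of $u$. On the zero column they vanish. Each of the first $d$ queries thus sees $d$ scores equal to $\alpha=\langle\text{key},\text{query}\rangle$ and one score $0$. Every output column equals

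$$\frac{de^\alpha}{de^\alpha+1}\cdot\text{value}=\varphi(\alpha+\log d)\cdot\text{value}.\tag{3}$$

**Step 2: Subtract Two Heads.** Put $w=\mathrm{tag}(u)-c$. For each sign, take a head with

$$\text{key}=(k;\ w;\ 1),\qquad\text{query}=(\pm2\tau\tilde k;\ -w/\tau;\ -\log d),\qquad\text{value}=\pm v/\tau .$$

By (3), their sum is

$$H=\frac{\varphi(2\tau q-p)-\varphi(-2\tau q-p)}{\tau}\,v,\qquad p=\frac{\langle w,w\rangle}{\tau}.\tag{4}$$

If $w=0$, then (1) gives $H=v\tanh(\tau q)/\tau$ and

$$\|H-qv\|\le\tfrac13|q|^3\|v\|\tau^2\le6e^{2|q|}\|v\|\tau^2 .$$

If $w\ne0$, then $p\ge1/\tau$ because $w$ has integer entries. By (2), both values of $\varphi$ in (4) lie in $(0,\,6e^{2|q|}\tau^3]$. Hence $\|H\|\le6e^{2|q|}\|v\|\tau^2$. □

### C.2 Proof of Theorem 3.1

*Proof.* **Step 1: Expand the Target into Products.** Define $\Phi(u)=(P;z;\kappa)\in\mathbb R^{D+d+1}$ as follows. For the $x$ and forward types,

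$$P=(0_d;\ o;\ 0_d;\ \mathrm{vec}\,W;\ 0),\qquad z=\sum_{r=1}^d\langle W^\top e_r,o\rangle\,e_r,\qquad\kappa=1 .$$

For the $y$ and backward types, set $z=0$, $\kappa=0$ and

$$P=(0_d;0_d;\mathrm{vec}\,W;0_d;0)+\sum_{r=1}^dg_rs_r\,\big(e_r;\ W^\top e_r;\ -\eta\,\mathrm{vec}(e_ro^\top);\ 0_d;\ 0\big).$$

In both cases $z=z(u)$. Since $\delta=\sum_rg_rs_re_r$ and $\sigma(0)=\sigma'(0)=0$, all four types satisfy

$$T(u)=P+\big(\sigma(z);\ 0_d;\ \sigma'(z);\ 0_{d^2};\ \sigma'(\kappa)\big).\tag{5}$$

For each type the operands are linear in $u$. So $\Phi$ is a sum of $d+1$ terms $qv$ of the form in Lemma 3.1: the $d$ summands displayed above, and an affine term with $q=1$.

**Step 2: Compute the Products by Attention.** Let $\mathrm{Attn}$ contain one pair from Lemma 3.1 for each term of each type, with $c$ the tags of that type. This gives $8(d+1)$ heads. All the maps $q$ and $v$ are bounded on the cube $\|\cdot\|\le M+1$. Summing the bounds of the lemma gives

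$$\|\mathrm{Attn}(A(u'))-\Phi(u')\|\le C_1\tau^2\qquad\text{for all valid }u'\text{ with }\|u'\|\le M+1.\tag{6}$$

For each type, $\Phi$ is a polynomial and hence $C_2$-Lipschitz on this cube. Both $C_1$ and $C_2$ depend only on $d,\eta,M$. Set $C=\max\{3,2C_1,2C_2\}$.

The hypothesis $\Delta\le\tau$ now forces $\tau\le1/3$ and $\|\hat u\|\le M+1$. Write $(\hat P;\hat z;\hat\kappa)=\mathrm{Attn}(A(\hat u))$. Since $u$ and $\hat u$ have the same type,

$$\|(\hat P;\hat z;\hat\kappa)-(P;z;\kappa)\|\le C_1\tau^2+C_2\|\hat u-u\|\le\Delta/2 .\tag{7}$$

**Step 3: Apply the Activation.** The ramp $\rho(a)=(\sigma(a-\tau)-\sigma(a-2\tau))/\tau$ equals $0$ for $a\le\tau$ and $1$ for $a\ge2\tau$. Define

$$\mathrm{FFN}(\hat P;\hat z;\hat\kappa)=\hat P+\big(\sigma(\hat z);\ 0_d;\ \rho(\hat z);\ 0_{d^2};\ \rho(\hat\kappa)\big).\tag{8}$$

This uses a skip connection and $3d+2$ neurons, and completes $\mathrm{TF}_\tau$.

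Each entry of $(z;\kappa)$ is at most $0$ or at least $3\tau$. By (7), the matching entry of $(\hat z;\hat\kappa)$ is at most $\tau$ or at least $2\tau$, respectively. Thus $\rho(\hat z)=\sigma'(z)$ and $\rho(\hat\kappa)=\sigma'(\kappa)$ exactly. Subtracting (5) from (8), and using that $\sigma$ is $1$-Lipschitz, gives

$$\|\mathrm{TF}_\tau(\hat u)-T(u)\|\le\|\hat P-P\|+\|\hat z-z\|\le\Delta .$$

Finally, the $D$-th entry of every value $v$ is zero, so $\hat P_D=P_D=0$. The output tag is therefore exactly $\sigma'(\kappa)$, the tag of $T(u)$. □

### C.3 Proof of Theorem 3.2

*Proof.* We show by induction on $t\le2NL$ that, after $t$ steps, every block has its exact tag and error at most $(2C)^t\tau^2$. This holds at $t=0$, because the prompt is exact.

At step $t\ge1$, let $\hat u$ be the pair that the mask retrieves and $u$ its exact counterpart. By the induction hypothesis, they have the same tags and

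$$C\big(\|\hat u-u\|+\tau^2\big)\le C\big((2C)^{t-1}+1\big)\tau^2\le(2C)^t\tau^2\le\Lambda\tau^2\le\tau .$$

Also $\|u\|\le M$, and no entry of $z(u)$ lies in $(0,3\tau)\subseteq(0,\gamma)$. By Theorem 3.1, the new block has its exact tag and lies within $(2C)^t\tau^2$ of the exact block $T(u)$. □

**Remark C.1** (Choosing $\tau$ Independently of $L$). Suppose that the exact round map is $K$-Lipschitz, as Chen et al. (2026) assume. Suppose also that an exact round started from any computed state admits the bounds $M$ and $\gamma$. The induction above applies to a single round started from any state blocks with tag $0$. So $\tau=\min\{\varepsilon,\gamma/3,(2C)^{-2N}\}$ makes each round $\varepsilon$-accurate. By the triangle inequality, the errors $E_l=\max_i\|\widehat B_i^{(l)}-B_i^{(l)}\|$ satisfy $E_{l+1}\le\varepsilon+KE_l$. Since $E_1=0$, we get $E_{l+1}\le\varepsilon\sum_{t=0}^{l-1}K^t$.

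## D Two Variants

Neither variant is needed above. The proofs of Theorems 3.1 and 3.2 use attention only through (6), the equality of its output columns, and its vanishing $D$-th row. Both variants keep the last two properties, so it remains to check (6).

**No Blank Column for $d\ge2$.** Use $A(Z)=(Z;1_{1\times d};e_1^\top)$ and $W_O=I_d$, so that column $j$ carries the flag $f_j=\mathbf 1[j=1]$. Let $\lambda$ be a scalar affine function and $\beta$ a fixed vector. A head with key $f_j$, query $2\lambda(u)+\log(d-1)$ and value $(2f_j-1)\beta$ puts weight $\varphi(2\lambda(u))$ on the first column. It therefore outputs $\beta\tanh\lambda(u)$ in every column.

On valid inputs with tags $(a,b)$, the indicators of the four types, in the order of Definition 3.1, are

$$(1-a)(b-1),\qquad a(2-b)/2,\qquad ab/2,\qquad(1-a)(2-b).$$

Thus $\Phi$ is a sum of $O(d^2)$ terms, each a unit vector times a product of five affine functions. Since $\tanh x=x-x^3/3+2x^5/15+O(x^7)$, the signed sum of Lin et al. (2017) gives

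$$\frac1{512\,\tau^5}\sum_{\xi\in\{\pm1\}^5}\xi_1\cdots\xi_5\,\tanh\Big(\tau\sum_{j=1}^5\xi_j\lambda_j\Big)=\lambda_1\cdots\lambda_5+O(\tau^2)$$

uniformly on bounded sets. Indeed, the sum over signs cancels every monomial that omits some $\lambda_j$. This proves (6) with $O(d^2)$ heads.

**Other Losses.** Let $g_N=\nabla_{o_N}\ell(o_N,y)$ be locally Lipschitz in $(o_N,y)$. Then $\Phi$ remains Lipschitz on the cube for each type, and only the terms $g_rs_rv$ of the $y$ type change.

Add an affine function $\lambda(u)$ to both scores in (4), take $q=s_r$, and give the pair its own parameter $\tau'$. As $\tau'\to0$, its output tends to $4\varphi'(\lambda)\,s_rv\,\mathbf 1[\mathrm{tag}(u)=c]$, uniformly over the valid inputs in the cube.

Leshno et al. (1993) prove that, for continuous non-polynomial $\psi$, finite linear combinations of the functions $\psi\circ\lambda$ with $\lambda$ affine approximate every continuous function uniformly on compact subsets of Euclidean space. Apply this to each $g_r$ with $\psi=\varphi'$, and then take $\tau'$ small. This gives (6). The error bounds of Section 3 therefore hold for $\ell$, with a number of heads that now also depends on $\ell,\eta,M$ and $\tau$.
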